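# Delay Tolerance Is Equivalent to Incremental Stability for Generic Switched Systems with Stable Modes on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kido, Sedwards and Hasuo used incremental stability to bound, uniformly in time, the error that switching delays cause in a periodically switched system. We prove a converse for systems on a compact connected invariant domain whose individual modes are incrementally stable. For $C^r$-generic vector fields, $1\le r\le\infty$, the worst-case error vanishes with the delay bound $\delta$ if and only if the switched system is incrementally stable ($\delta$-GUAS). For $r\ge2$ the generic error is either $O(\delta)$ or at least of order $\sqrt\delta$. For $C^1$-generic systems of dimension at least two with unconstrained mode sequences, incremental stability is automatically exponential, so the error is either $O(\delta)$ or bounded away from zero. An example shows that genericity cannot be dropped.

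## 1. Introduction

**Switching Delays.** A digital controller selects a mode every $\tau$ seconds, and a network applies each command up to $\delta$ seconds late. A design made on the delay-free model remains valid if the resulting error stays small forever. Kido, Sedwards and Hasuo [1] bound this error using Lyapunov functions for incremental stability. The same functions yield finite symbolic models [2], so that controllers can be synthesized in two steps: first remove the delays, then discretize the states.

**Is Incremental Stability Necessary?** The hypothesis is strong, since all trajectories under a common signal must converge to each other. One might hope to weaken it, because delays are a very restricted perturbation. They have one sign, they act only at switches, and each pushes the state in a single direction. We show that for generic systems with stable modes, on compact domains, it cannot be weakened.

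**Delays as Disturbances.** The proof has three parts. First, in a generic system with $m$ modes in dimension $n$, the timing of any $2n^2m$ consecutive switches controls every direction of the state. Second, delays can therefore imitate arbitrary small jumps, and a system that tolerates such jumps must contract. Third, if the contraction is not exponential, a $C^1$-small change of the vector fields creates an unstable periodic trajectory, which is a nongeneric situation. This last part needs $n\ge2$ and unconstrained mode sequences.

**Contributions.** Let $E(\delta)$ be the worst-case error on a compact connected invariant domain, and let every mode be incrementally stable. For $C^1$-generic systems with $n\ge2$ and unconstrained mode sequences, Thm. 5.3 gives
$$E(\delta)\to0\iff\delta\text{-GUAS}\iff\text{exponential incremental stability}\iff E(\delta)=O(\delta).$$
The first equivalence holds generically in every dimension and every class $C^r$, and the last does so for $r\ge2$ (Thm. 5.2). Both come from an explicit rank condition (Thm. 4.5). Under that condition, with exponentially stable modes, the delay error also bounds the discretization error in the two-step workflow (Cor. 4.6).

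Proofs are given in the appendices.

## 2. Switched Systems and Delay Errors

We fix a dimension $n\ge1$, modes $P=\{1,\dots,m\}$ with $m\ge2$, and a period $\tau>0$. Norms are Euclidean.

**Definition 2.1 (system, domain).** A *switched system* is a tuple $F=(f_p)_{p\in P}$ of $C^1$ vector fields on $\mathbb R^n$, with flows $\varphi_p^t$. A *domain* $K$ is the closure of a nonempty bounded connected open set with Lipschitz boundary. It is *invariant* if $\varphi_p^t(K)\subseteq K$ for all $p$ and $t\ge0$.

Any $x,y\in K$ are joined in $K$ by a path of length at most a constant times $\|x-y\|$. Hence derivative bounds on $K$ give Lipschitz bounds.

Let $W\subseteq P^{\mathbb N}$ be a nonempty set of admissible words, closed under deleting the first letter. The setting of [1] is $W=P^{\mathbb N}$. A *run* is a maximal constant part of a word. A mode is *holdable* if it has arbitrarily long runs in $W$.

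**Definition 2.2 (signals).** Given $w=p_0p_1\cdots\in W$ and *offsets* $|d_k|<\tau/2$ with $d_0=0$, we apply mode $p_k$ on $[k\tau+d_k,(k+1)\tau+d_{k+1})$. The trajectory from $x$ is $\mathbf x(t,x,w,d)$. The *delay-free system* $\Sigma_\tau$ has $d=0$. For it, $\varphi(t,s)$ is the map from time $s$ to time $t$, and $\Phi(t,s)$ is the derivative of this map along a trajectory. We suppress $w$ in this notation.

**Definition 2.3 (delay error).** For an invariant domain $K$ and $0<\delta<\tau/2$, let
$$E(\delta)=\sup\bigl\{\|\mathbf x(t,x,w,d)-\mathbf x(t,x,w,0)\| : t\ge0,\ x\in K,\ w\in W,\ 0\le d_k\le\delta\bigr\}.$$
The system *tolerates delays* if $E(\delta)\to0$ as $\delta\to0$.

Since $E$ is monotone, failure of tolerance means $\inf_{\delta>0}E(\delta)>0$.

## 3. Incremental Stability

All stability notions below are relative to $K$ and $W$.

**Definition 3.1 ([2, 3]).** $\Sigma_\tau$ is *$\delta$-GUAS* if there is a class $\mathcal{KL}$ function $\beta$ with
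$$\|\varphi(t,0)x-\varphi(t,0)y\|\le\beta(\|x-y\|,t)\qquad(x,y\in K,\ w\in W,\ t\ge0).$$
It is *$\delta$-GUES* if one can take $\beta(s,t)=Ce^{-\kappa t}s$ with $\kappa>0$. For the flow of a single mode these properties are called *$\delta$-GAS* and *$\delta$-GES*.

The known direction is the following version of the bounds of [1], stated without Lyapunov functions.

**Proposition 3.2.** *If $\Sigma_\tau$ is $\delta$-GUAS, it tolerates delays. If it is $\delta$-GUES, then $E(\delta)=O(\delta)$.*

## 4. From Delays to Stability I: Regular Systems

Fix an integer $N$. A *block* is a finite word with exactly $N+1$ runs. Let its modes be $q_0,\dots,q_N$, and let $x(t)$, $0\le t\le T$, be a trajectory under it. The vector
$$v_i=\Phi(T,t)f_{q_i}(x(t))$$
is constant while $t$ ranges over the $i$-th run. The derivative of $x(T)$ with respect to the $i$-th switching time is $v_{i-1}-v_i$.

**Definition 4.1 (regularity).** The system is *$N$-regular* if $v_0-v_1,\dots,v_{N-1}-v_N$ span $\mathbb R^n$ for every block occurring in $W$ and every initial state in $K$.

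**Assumption 4.2.** $K$ is an invariant domain, the system is $N$-regular for some $N$, and every holdable mode is $\delta$-GES.

If the runs in $W$ are bounded, no stability of the modes is assumed. During long runs delays have little influence, but the modes contract. The next lemma separates these two regimes.

**Lemma 4.3 (segments).** *Under Assumption 4.2 there are constants $M\ge1$ and $\kappa,c_0,\theta_0>0$ such that every $w\in W$ has times $0=T_0<T_1<\cdots$ in $\tau\mathbb N$, possibly equal to $\infty$ from some index on, with the following properties. Write $S_j=\varphi(T_{j+1},T_j)$.*

- **(S1)** *For $T_j\le s\le t\le T_{j+1}$, the map $\varphi(t,s)$ is $Me^{-\kappa(t-s)}$-Lipschitz on $K$.*
- **(S2)** *Let $T_{j+1}<\infty$, $x\in K$ and $\theta\le\theta_0$. Every point within $c_0\theta$ of $S_j(x)$ is reached at time $T_{j+1}$ from $x$ at time $T_j$, using offsets of modulus at most $\theta$ at switches strictly between these times. In particular, all these points lie in $K$.*

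An *$\eta$-chain* is a sequence $z_0,\dots,z_J$ with $z_0\in K$, $T_J<\infty$ and $\|z_{j+1}-S_j(z_j)\|\le\eta$. If $\eta\le c_0\theta_0$, it stays in $K$.

**Lemma 4.4 (delays imitate jumps).** *Under Assumption 4.2 there are $c\in(0,1/M]$ and $\delta_1>0$ such that, for $\delta\le\delta_1$, every $c\delta$-chain lies in $K$ and satisfies*
$$\|\varphi(t,T_J)z_J-\varphi(t,0)z_0\|\le\bar E(\delta):=2E(\delta)+\delta\qquad(t\ge T_J).$$

**Theorem 4.5.** *Under Assumption 4.2 the following hold.*

1. *The system tolerates delays if and only if $\Sigma_\tau$ is $\delta$-GUAS.*
2. *If the fields are $C^2$ and $\Sigma_\tau$ is not $\delta$-GUES, there is $a>0$ with $E(\delta)\ge a\sqrt\delta$ for all small $\delta$.*

For the second step of the workflow of [1], take a finite $\eta$-dense set $G\subseteq K$. Its *grid model* moves from $g\in G$, under mode $p$, to a point of $G$ nearest to $\varphi_p^\tau(g)$. An *$\varepsilon$-approximate bisimulation* relates every state of $K$ to one of $G$ and conversely, relates only $\varepsilon$-close states, and is preserved by one period of any mode.

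**Corollary 4.6.** *Under Assumption 4.2 with $W=P^{\mathbb N}$, there is $c'>0$ such that, for $\delta\le\delta_1$, every grid model with $\eta\le c'\delta$ is approximately bisimilar to $\Sigma_\tau$ with precision $2E(\delta)+2\delta$.*

Thus a bound on the delay error, however obtained, also certifies a symbolic model.

## 5. From Delays to Stability II: Generic Systems

Let $\mathfrak F^r$, $1\le r\le\infty$, be the Baire space of $m$-tuples of $C^r$ vector fields, with the topology of $C^r$ convergence on compact sets. A property is *$C^r$-generic* if it holds on a countable intersection of open dense sets.

A finite word $u$ is *primitive* if it is not a power of a shorter word. Write $\varphi_u$ for its flow map. A fixed point of $\varphi_u$ gives a *periodic trajectory of $u$*. Its *arcs* are the closed pieces that correspond to the runs of $u$, read cyclically.

**Lemma 5.1.** *The following properties are $C^r$-generic for every $1\le r\le\infty$.*

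- **(G1)** *All zeros of all $f_p$ are hyperbolic.*
- **(G2)** *With $N=2n^2m$, the spanning condition of Def. 4.1 holds along every trajectory of every block.*
- **(G3)** *If $n\ge2$, then on every periodic trajectory of a nonconstant primitive word, each arc is injective with nonzero velocity, and distinct arcs of the same mode are disjoint.*

**Theorem 5.2.** *Let $1\le r\le\infty$. For $C^r$-generic $F$, every invariant domain $K$ and every $W$, the system $\Sigma_\tau$ is $\delta$-GUAS if and only if it tolerates delays and every holdable mode is $\delta$-GAS.*

*If moreover $r\ge2$ and every holdable mode is $\delta$-GAS, then exactly one of the following holds.*

1. *$\Sigma_\tau$ is $\delta$-GUES, and $E(\delta)=O(\delta)$.*
2. *$\Sigma_\tau$ is $\delta$-GUAS but not $\delta$-GUES, $E(\delta)\to0$, and $\liminf_{\delta\to0}E(\delta)/\sqrt\delta>0$.*
3. *$\Sigma_\tau$ is not $\delta$-GUAS, and $\inf_{\delta>0}E(\delta)>0$.*

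In the $C^1$ topology we can exclude the middle case.

**Theorem 5.3.** *Let $n\ge2$ and $W=P^{\mathbb N}$. For $C^1$-generic $F$ and every invariant domain $K$ on which each mode is $\delta$-GAS, the following are equivalent:*

- **(a)** *the system tolerates delays;*
- **(b)** *$\Sigma_\tau$ is $\delta$-GUAS;*
- **(c)** *$\Sigma_\tau$ is $\delta$-GUES;*
- **(d)** *$E(\delta)=O(\delta)$.*

**Remark 5.4.** The generic sets do not depend on $K$. The hypotheses on $K$ and on the modes hold on nonempty open sets of systems, for instance near $f_p(x)=-x$ with $K$ the unit ball. So they are compatible with genericity.

## 6. Examples

In both examples $P=\{1,2\}$, $\sigma_1=1$ and $\sigma_2=-1$.

**Genericity Cannot Be Dropped.** Let $\tau=\ln4$, $K=[-1,1]^2$ and $W=P^{\mathbb N}$. Take a smooth $\psi\ge0$ that vanishes exactly on $[-3/4,3/4]$, and let mode $p$ be
$$\dot y=\sigma_p-y,\qquad\dot z=-\psi(y)z.$$
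Both modes are $\delta$-GES. Without delays, every period in mode $p$ ends with $\sigma_py\ge1/2$. Consequently $|y|\le5/8$ throughout period $k$ if $p_{k-2}\ne p_{k-1}\ne p_k$. Under an alternating word $z$ is therefore eventually constant, and $\Sigma_\tau$ is not $\delta$-GUAS.

Nevertheless $E(\delta)=O(\delta)$. The error in $y$ is $O(\delta)$. Let $\nu$ count the indices $k$ with $k\tau\le t$ and $p_{k-1}=p_k$. For small $\delta$, the term $\psi(y)$ vanishes, with or without delays, in all but $2\nu+2$ periods up to time $t$. Each period with $p_{k-1}=p_k$ ends with delay-free $|y|\ge7/8$. Hence the two values of $\int_0^t\psi(y)$ differ by at most $C\delta(\nu+1)$, and both are at least $c(\nu-1)$ for some $c>0$. The error in $z$ is at most $C\delta(\nu+1)e^{-c(\nu-1)}=O(\delta)$.

**The Exponent $1/2$ in Thm. 4.5 Is Optimal.** Let $W$ consist of the two alternating words. Fix $\alpha>1$, and put $y_*=\tanh(\tau/2)$ and $\zeta(y)=y^2-y_*^2$. On the $(y,z)$-plane, define mode $p$ in the coordinates $y$ and $v=z-\sigma_p\zeta(y)$ by
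$$\dot y=\sigma_p-y,\qquad\dot v=-v|v|^\alpha.$$
The fields are $C^2$, and $K=[-1,1]\times[-4,4]$ is invariant. On leaving mode $p$, the coordinate $v$ changes by $2\sigma_p\zeta(y)$. There is a periodic trajectory with $v=0$ that switches at $y=\pm y_*$. A perturbation of $v$ alone decays only polynomially, so $\Sigma_\tau$ is not $\delta$-GUES.

The distance $\rho$ between two solutions of the $v$-equation satisfies $\dot\rho\le-2^{-\alpha}\rho^{1+\alpha}$. Comparing two trajectories at their respective $k$-th switches gives
$$\rho_{k+1}\le h(\rho_k)+C\eta_k.$$
Here $h$ is increasing, $h(\rho)\le\rho-c\rho^{1+\alpha}$ on the relevant bounded range, and $\eta_k$ bounds the differences in $y$ and in duration. With $\eta_k=O(\delta)$ and $\rho_0=0$ we get $E(\delta)=O(\delta^{1/(1+\alpha)})$. With $\eta_k=O(e^{-k\tau})$ we get uniform convergence of delay-free trajectories to the periodic one.

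On the periodic trajectory, delaying a switch produces the vector $\pm b$ in the coordinates $(y,v)$, where $b=(b_1,b_2)=(2,\,4y_*(1-y_*))$. Transport past the next switch turns $b$ into $(e^{-\tau}b_1,\ b_2+4y_*e^{-\tau}b_1)$, which is not parallel to $b$. By continuity and uniform convergence, the system is $N$-regular for large $N$. Letting $\alpha\downarrow1$ shows that no smaller exponent can replace $1/2$.

## 7. Related Work

The bounds of [1], their Skorokhod-distance version [4] and the symbolic models of [2] take incremental stability as a hypothesis. Converse Lyapunov theorems for constrained switching intervals [5] start from stability and produce a certificate. Our theorems start from an error bound and produce stability.

Manjunath [6] relates forgetting of initial states to continuous dependence on the input history. That result assumes that some input already causes forgetting, and its continuity permits large changes in the remote past. Here all perturbations are uniformly small and affect timing only.

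Several ideas come from dynamical systems.

- The conclusion of Lem. 4.4 is a nonautonomous form of Akin's chain continuity [7], and the argument from chains and connectedness to contraction follows that theory.
- Pilyugin and Tikhomirov [8] showed that Lipschitz shadowing implies structural stability. Tikhomirov [9] extended this to Hölder exponents above $1/2$ for $C^2$ diffeomorphisms. Thm. 4.5(2) uses the same linearization threshold and a classical Perron-type test input.
- Thm. 5.3 follows the strategy of Franks [10] and Mañé [11]: close an orbit, then perturb derivatives along it.
- The dimension count for (G2) is in the spirit of generic observability [12] and universal nonsingular controls [13].

In [7–9], arbitrary small jumps are part of the hypothesis. We must produce them from one-sided delays, along every trajectory, with the nominal switching times fixed on a lattice. The conjugation argument of Appendix B makes this possible. Regularity is used again in Appendix C, to overcome the fact that a perturbation preserving a trajectory cannot change the derivative in the direction of its velocity.

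## 8. Conclusions and Future Work

For generic switched systems with stable modes on compact domains, no hypothesis weaker than $\delta$-GUAS gives full-state delay bounds that are uniform in time and vanish with the delay. In the setting of Thm. 5.3, every such bound improves to a linear one.

We do not know whether Thm. 5.3 holds for $r\ge2$ or for $n=1$. Unbounded domains, errors measured only on outputs, and feedback that reacts to the delayed state are not covered.

## References

[1] K. Kido, S. Sedwards, I. Hasuo. Bounding errors due to switching delays in incrementally stable switched systems. *IFAC-PapersOnLine* 51(16), 2018. arXiv:1712.06311.

[2] A. Girard, G. Pola, P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Trans. Automat. Control* 55, 2010.

[3] D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control* 47, 2002.

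[4] K. Kido, S. Sedwards, I. Hasuo. Switching delays and the Skorokhod distance in incrementally stable switched systems. *LNCS* 11267, 109–126.

[5] M. Della Rossa. Converse Lyapunov results for switched systems with lower and upper bounds on switching intervals. arXiv:2401.07706.

[6] G. Manjunath. Stability and memory-loss go hand-in-hand: three results in dynamics and computation. *Proc. R. Soc. A* 476, 2020.

[7] E. Akin. On chain continuity. *Discrete Contin. Dyn. Syst.* 2, 1996.

[8] S. Yu. Pilyugin, S. Tikhomirov. Lipschitz shadowing implies structural stability. *Nonlinearity* 23, 2010.

[9] S. Tikhomirov. Hölder shadowing on finite intervals. arXiv:1106.4053.

[10] J. Franks. Necessary conditions for stability of diffeomorphisms. *Trans. Amer. Math. Soc.* 158, 1971.

[11] R. Mañé. An ergodic closing lemma. *Ann. of Math.* 116, 1982.

[12] D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.* 19, 1981.

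[13] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19, 1992.

[14] J. Palis, W. de Melo. *Geometric Theory of Dynamical Systems.* Springer, 1982.

[15] S. J. Schreiber. On growth rates of subadditive functions for semiflows. *J. Differential Equations* 148, 1998.

[16] I. D. Morris. Mather sets for sequences of matrices and applications to the study of joint spectral radii. *Proc. London Math. Soc.* 107, 2013, Appendix A.

## Appendix A. Proofs for Regular Systems

**Proof of Prop. 3.2.** Let $x_k$ be a delayed trajectory at time $k\tau$. During period $k$ its signal differs from $p_k$ for time at most $\delta$. Gronwall's inequality gives $\|x_{k+1}-\varphi_{p_k}^\tau(x_k)\|\le C\delta$. By telescoping and shift invariance of $W$,
$$\|x_k-\varphi(k\tau,j\tau)x_j\|\le\sum_{i=0}^{k-j-1}\beta(C\delta,i\tau).$$
In the exponential case, $j=0$ gives an error $O(\delta)$. In general, $j=\max(0,k-J)$ gives an error of at most $J\beta(C\delta,0)+\beta(\operatorname{diam}K,J\tau)$. Let $\delta\to0$ and then $J\to\infty$. Gronwall's inequality covers the times between samples. ∎

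**Proof of Lem. 4.3.** There are $M_0\ge1$ and $\kappa>0$ such that $\varphi_p^t$ is $M_0e^{-2\kappa t}$-Lipschitz on $K$ whenever $W$ allows $p$ to be held for time $t$. For holdable modes this is assumed, and for the others $t$ is bounded.

Choose an integer $L$ with $M_0^{N+1}\le e^{\kappa L\tau}$. Call a block *short* if it has at most $L$ letters. Suppose $[s,t]$ contains no short block. Then any $N+1$ consecutive complete runs in it last longer than $L\tau$, so it meets at most $(N+1)(t-s)/(L\tau)+N+2$ runs. Multiplying their Lipschitz constants gives
$$\operatorname{Lip}\varphi(t,s)\le Me^{-\kappa(t-s)},\qquad M=M_0^{N+2}.\tag{1}$$
Let $T_{j+1}$ be the earliest end of a short block starting at or after $T_j$, or $\infty$ if there is none. Then (S1) follows from (1), using continuity at $t=T_{j+1}$.

There are finitely many short blocks. For each one occurring in $W$, the endpoint is a $C^1$ function of the initial state and the $N$ offsets. Its derivative in the offsets is surjective on the compact set $K\times\{0\}$. The inverse function theorem and a finite cover give $c_0>0$ and $\theta_0\in(0,\tau/4)$ such that offsets of modulus at most $\theta\le\theta_0$ cover the $c_0\theta$-ball around the delay-free endpoint. Applying this to the short block that ends the segment gives (S2). ∎

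**Proof of Lem. 4.4.** Take $c\le1/M$ with $(M+1)c\le c_0/2$. Take $\delta_1\le2\theta_0$ with $\delta_1\max_{p}\sup_K\|f_p\|\le c_0\theta_0$.

The case $J=0$ is trivial. If $J=1$ and $t\le T_2$, then (S1) gives the bound $Mc\delta\le\delta$. If $J=1$ and $t>T_2$, extend the chain by $z_2=S_1(z_1)$. So assume $J\ge2$.

Put $y=S_0(z_0)$. The sequence $y,z_2,\dots,z_J$ has jumps of size at most $(M+1)c\delta\le c_0\delta/2$. By (S2), it lies on a trajectory that starts from $y$ at time $T_1$, has offsets in $[-\delta/2,\delta/2]$, and has zero offsets from $T_J$ on. We must compare this trajectory with the delay-free one from $y$.

Move the time origin to $T_1$, and let $q$ be the first mode. The $c_0\theta_0$-ball around $y$ lies in $K$, so $y'=\varphi_q^{-\delta/2}(y)\in K$. Start both trajectories from $y'$ instead, and add $\delta/2$ to all offsets $d_k$ with $k\ge1$. This reproduces both trajectories with time lag $\delta/2$. All offsets now lie in $[0,\delta]$. So each trajectory is within $E(\delta)$ of the delay-free trajectory from $y'$, and they are within $2E(\delta)$ of each other. ∎

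**Proof of Thm. 4.5(1).** By Prop. 3.2, only necessity remains. Assume $\bar E(\delta)\to0$.

*Uniform stability.* Let $\|x-y\|\le c\delta/M$. Up to time $T_1$, the two trajectories are $\delta$-close by (S1). Afterwards they are $\bar E(\delta)$-close, by Lem. 4.4 applied to the chain $x,S_0(y)$.

*Uniform attractivity.* Given $\varepsilon>0$, choose $\delta\le\delta_1$ with $\bar E(\delta)\le\varepsilon$. By uniform stability there is $\eta>0$ such that trajectories starting $\eta$-close remain $c\delta$-close. Since $K$ is compact and connected, there is $J$ such that any $x,y\in K$ are joined by points $x=x_0,\dots,x_J=y$ of $K$ with steps at most $\eta$.

If $t\ge T_J$, the points $z_j=\varphi(T_j,0)x_j$ form a $c\delta$-chain. Lem. 4.4 then gives $\|\varphi(t,0)x-\varphi(t,0)y\|\le\varepsilon$. If $t<T_J$, then (S1) bounds this distance by $M^Je^{-\kappa t}\operatorname{diam}K$. Hence the distance is at most $\varepsilon$ after a time independent of $x$, $y$ and $w$.

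Uniform stability and uniform attractivity give a $\mathcal{KL}$ bound. ∎

**Proof of Thm. 4.5(2).** Let $\Lambda$ be a common Lipschitz constant of the $Df_p$ on $K$. Variation of constants and (S1) give
$$\|DS_j(x)-DS_j(x')\|\le\Lambda M^3\kappa^{-1}\|x-x'\|.$$
Integrating along paths in $K$, we obtain $C_2>0$, independent of $j$ and $w$, with
$$\|S_j(x')-S_j(x)-DS_j(x)(x'-x)\|\le C_2\|x'-x\|^2\qquad(x,x'\in K).\tag{2}$$
It suffices to show that $\Sigma_\tau$ is $\delta$-GUES if $C_2\bar E(\delta)^2\le c\delta/2$ for a single $\delta\le\delta_1$.

Fix a trajectory, and put $x_j=\varphi(T_j,0)x$ and $A_j=DS_j(x_j)$. Consider
$$\xi_0=0,\qquad\xi_{j+1}=A_j\xi_j+b_j,\qquad\|b_j\|\le c\delta/2.$$
Then $(x_j+\xi_j)_j$ is a $c\delta$-chain. Indeed, if this holds up to index $j$, Lem. 4.4 gives $x_j+\xi_j\in K$ and $\|\xi_j\|\le\bar E(\delta)$. By (2), the next jump is at most $c\delta/2+C_2\bar E(\delta)^2\le c\delta$. Thus $\|\xi_j\|\le\bar E(\delta)$ whenever $T_j<\infty$.

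Take a unit vector $e_0$, and set $e_{j+1}=A_je_j$ and $b_j=(c\delta/2)e_{j+1}/\|e_{j+1}\|$. Then
$$\xi_j=\frac{c\delta}2\rho_je_j,\qquad\rho_j=\sum_{i=1}^j\|e_i\|^{-1}.$$
With $\Gamma=2\bar E(\delta)/(c\delta)\ge2$, this yields $\rho_j\|e_j\|\le\Gamma$, that is, $\rho_j-\rho_{j-1}\ge\rho_j/\Gamma$. Put $\lambda=1-1/\Gamma$. Since $\rho_1\ge1/M$, we get $\|e_j\|\le\Gamma M\lambda^{j-1}$.

For $T_j\le t\le T_{j+1}$ we now have two bounds:
$$\|\Phi(t,0)\|\le\Gamma M^2\lambda^{j-1},\qquad\|\Phi(t,0)\|\le M^{j+1}e^{-\kappa t}.$$
Choose $s\in(0,1)$ with $\lambda^{1-s}M^s\le1$. The weighted geometric mean of the bounds gives $\|\Phi(t,0)\|\le Ce^{-s\kappa t}$, uniformly in $x$ and $w$. ∎

**Proof of Cor. 4.6.** Let $g_k$ be a trajectory of the grid model with $\|g_0-x\|\le\eta$. Put $z_0=x$ and $z_j=g_{T_j/\tau}$ for $j\ge1$. By (S1) and telescoping, for $T_j\le k\tau\le T_{j+1}$,
$$\|g_k-\varphi(k\tau,T_j)z_j\|\le\frac{M\eta}{1-e^{-\kappa\tau}}.$$
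Choose $c'$ so that the right side is at most $c\delta$. Then $(z_j)$ is a $c\delta$-chain, and Lem. 4.4 gives $\|g_k-\varphi(k\tau,0)x\|\le2E(\delta)+2\delta$. The pairs $(\varphi(k\tau,0)x,g_k)$, over all $x$, $g_0$, $w$ and $k$, form the required relation. ∎

## Appendix B. Genericity of Regularity

**Proof of Lem. 5.1.** Fix a closed ball $B$, and a single word for (G2) or (G3). Restrict the properties to zeros and trajectories in $B$. Each restricted property is open, because violations have convergent subsequences whose limits are violations. For (G3), note that a limit of noninjective arcs is noninjective or contains a zero. Countably many balls and words suffice, so it remains to prove density.

*Step 1: a family of perturbations.* Approximate the given fields, on an arbitrarily large ball, by smooth fields on the sphere $\mathbb R^n\cup\{\infty\}$. By the Kupka–Smale theorem [14], we may assume that all their zeros and closed orbits are hyperbolic. There are then finitely many zeros and countably many closed orbits. After multiplication by a constant close to $1$, no closed orbit has period commensurable with $\tau$. Thus
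$$\text{every periodic point of }\varphi_p^\tau\text{ is a zero of }f_p.\tag{3}$$

Let $\chi$ be a compactly supported smooth cutoff equal to $1$ on an open set $U\supset B$. Let $R$ be the number of runs of the fixed word. For polynomial maps $a_p$ of degree at most $2R$, put
$$h_p=\mathrm{id}+\chi a_p,\qquad f_p^a=(Dh_p)^{-1}\,(f_p\circ h_p).$$
The parameter $a=(a_p)$ ranges over a small open ball $\mathcal A$ around $0$, on which the $h_p$ are diffeomorphisms. The fields $f_p^a$ satisfy (G1). We show that they satisfy the restricted (G2) and (G3) for almost every $a$.

A run of $f_p^a$ with $\ell$ letters leads from $y$ to $y'$ exactly when
$$h_p(y')=\varphi_p^{\ell\tau}(h_p(y)).\tag{4}$$
Its derivative is $Dh_p(y')^{-1}D\varphi_p^{\ell\tau}\,Dh_p(y)$. Only the values and first derivatives (the 1-jets) of the $h_p$ at switching points are involved. By Hermite interpolation, these jets can be varied independently at up to $R$ distinct points of $U$.

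*Step 2: closed walks are cycles.* Write $y_i$ for the switching points of a trajectory and $q_i$ for the mode leaving $y_i$. A *closed walk* is a part $y_i,\dots,y_j$ with $i<j$ and $(y_i,q_i)=(y_j,q_j)$. Let $\xi_1,\dots,\xi_V$ be its distinct points. Its *edges* are the distinct tuples $(s,p,\ell,s')$ that describe a run from $\xi_s$ to $\xi_{s'}$. Fix one of the finitely many combinatorial types.

Form an auxiliary graph in which the edge $(s,p,\ell,s')$ joins the nodes $(s,p)$ and $(s',p)$. Let $I$ be its set of nodes. Each point is entered and left in different modes, so $|I|\ge2V$. The map
$$(a,\xi)\longmapsto(z_{s,p},H_{s,p})_{(s,p)\in I}:=\bigl(h_p(\xi_s),Dh_p(\xi_s)\bigr)_{(s,p)\in I}\tag{5}$$
is a submersion.

By (4), one value $z_{s,p}$ determines all values in its connected component. If a component has a loop, or two edges with the same pair of endpoints, then its values are periodic points. By (3) there are only finitely many choices for them. Let $C$ be the number of remaining components. Each has at least two nodes, so $C\le|I|/2$.

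The solutions $(a,\xi)$ of (4) therefore lie in finitely many manifolds of dimension
$$\dim\mathcal A+n(V-|I|+C)\le\dim\mathcal A.$$
If the inequality is strict, the type occurs only for a null set of $a$. Equality forces $|I|=2V$ and every component to be a single edge with two nodes. Each $\xi_s$ then has exactly one incoming and one outgoing edge. So, for almost every $a$, every closed walk goes repeatedly around a simple cycle with $V\ge2$ points.

*Step 3: properties of the cycles.* For such a cycle, (4) defines a manifold $Z$ of values $z$, parametrized by the initial value of each edge. The solutions $(a,\xi)$ form a manifold of dimension $\dim\mathcal A$, and (5) restricts to a submersion from it to $Z\times\{(H_{s,p})\}$. Any null subset of this target thus has a null preimage, whose projection to $\mathcal A$ is null. We apply this observation twice.

Let $A$ be the derivative of one turn around the cycle from $\xi_1$. Let $p'$ and $p$ be the modes entering and leaving $\xi_1$, and put
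$$b=H_{1,p'}^{-1}f_{p'}(z_{1,p'})-H_{1,p}^{-1}f_p(z_{1,p}).$$
For fixed $z$, the quantity $\det(b,Ab,\dots,A^{n-1}b)$ is rational in the matrices $H$. For almost every $z$ we have $f_p(z_{1,p})\ne0$, and then this function is not identically zero. To see this, first choose $H_{1,p}$ so that $b\ne0$. If $\xi_2$ follows $\xi_1$, the matrix $H_{2,p}$ occurs exactly once in $A$ and does not occur in $b$. So $A$ can be made any invertible matrix, in particular one for which $b$ is cyclic. By Fubini's theorem the zero set is null. Hence, for almost every $a$ and every choice of base point,
$$b,Ab,\dots,A^{n-1}b\ \text{ span }\mathbb R^n.\tag{6}$$

Now let $n\ge2$. The set of $z\in Z$ for which some edge starts at a zero or on a closed orbit is null. So is the set for which two edges of the same mode start on the same orbit. Outside these sets, the arcs of the cycle are injective with nonzero velocity, and arcs of the same mode are disjoint. A periodic trajectory of a nonconstant primitive word is a closed walk that goes around its cycle exactly once. This proves (G3).

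*Step 4: blocks with few distinct switching points.* Suppose $y_1,\dots,y_N$ take fewer than $2n$ values. Since $N>n(2n-1)m$, some pair $(y_i,q_i)$ occurs at least $n+1$ times. By Step 2, the trajectory makes at least $n$ turns around a simple cycle based at that point. The switches that end the last $n$ turns contribute the vectors in (6), up to transport by a common invertible matrix. So the spanning condition holds.

*Step 5: blocks with many distinct switching points.* Otherwise there are $2n$ indices $i$ such that $y_i\notin\{y_1,\dots,y_{i-1}\}$. Fix these indices. Transport a unit covector $\lambda_1$ at $y_1$ by the adjoint equation, obtaining $\lambda_i\ne0$ at $y_i$. The spanning condition fails exactly when, for some $\lambda_1$, all the functions
$$\gamma_i(a,y_1,\lambda_1)=\lambda_i\bigl(f^a_{q_{i-1}}(y_i)-f^a_{q_i}(y_i)\bigr)$$
vanish. We consider them on the open set where all $y_i$ lie in $U$ and the selected points are new.

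For a selected $i$, vary $a_{q_i}$ by a polynomial whose 1-jet vanishes at $y_1,\dots,y_{i-1}$. Since $q_{i-1}\ne q_i$, this changes none of $y_1,\dots,y_i$, $\lambda_1,\dots,\lambda_i$ and $\gamma_1,\dots,\gamma_{i-1}$. It can, however, move $f^a_{q_i}(y_i)=H^{-1}f_{q_i}(z)$ in any direction. If $f_{q_i}(z)\ne0$, vary $H$. Otherwise vary $z$, using that the zero is nondegenerate.

The differentials of the $2n$ selected functions are thus independent, by triangularity. Their common zero set has dimension $\dim\mathcal A+(2n-1)-2n<\dim\mathcal A$, so its projection to $\mathcal A$ is null. This proves (G2). ∎

**Lemma B.1.** *Under (G1), a mode that is $\delta$-GAS on an invariant domain is $\delta$-GES there.*

*Proof.* The nested compact sets $\varphi_p^t(K)$ shrink to a point, which is a zero of $f_p$. Its stable manifold contains $K$ and so has positive measure. Being hyperbolic, the zero is therefore a sink. All of $K$ enters any neighbourhood of it in a uniform time and stays there. Hence $\|D\varphi_p^t\|$ decays exponentially, uniformly on $K$. ∎

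**Proof of Thm. 5.2.** Assume (G1) and (G2). If $\Sigma_\tau$ is $\delta$-GUAS, then each holdable mode is $\delta$-GAS, because $W$ has words beginning with arbitrarily long runs of it. If each holdable mode is $\delta$-GAS, then Assumption 4.2 holds by Lem. B.1. All claims now follow from Prop. 3.2 and Thm. 4.5. ∎

## Appendix C. Generic Incremental Stability Is Exponential

Throughout this appendix $n\ge2$, $W=P^{\mathbb N}$, and the topology is $C^1$. We first prove a perturbation lemma in the style of [10]. Short blocks and the integer $L$ are as in the proof of Lem. 4.3.

**Lemma C.1.** *Under Assumption 4.2 and (G3) there are $C,\varepsilon_0>0$ with the following property. Take a periodic trajectory in $K$ of a nonconstant primitive word, and disjoint short blocks in this word. For each block take a matrix $R$ with $\|R-\mathrm{Id}\|\le\varepsilon\le\varepsilon_0$. Then some $F'$ with $\|F'-F\|_{C^1}\le C\varepsilon$ has the same periodic trajectory, has the derivative over each block multiplied on the right by its $R$, and has unchanged derivatives over the remaining intervals.*

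*Proof.* Consider one block, and let $\Psi(t)$ be the derivative from its start to time $t$. The vector $e_i=\Psi(t)^{-1}f_{q_i}(x(t))$ is constant on run $i$. By regularity and $n\ge2$, two of these vectors, say $e_i$ and $e_j$ with $i<j$, are independent. Compactness of $K$ and finiteness of the set of short blocks give a uniform positive lower bound for a suitable choice of $\|e_i\wedge e_j\|$. They also give uniform upper bounds for these vectors and for $\Psi^{\pm1}$.

Choose a covector $\lambda$ of bounded norm with $\lambda(e_i)=1$ and $\lambda(e_j)=0$. Put
$$R_j=\mathrm{Id}+(Re_i-e_i)\lambda,\qquad R_i=R_j^{-1}R.$$
Then $R=R_jR_i$, and $R_l$ fixes $e_l$ for $l=i,j$. The matrices $Y_l=\log R_l$ have norm $O(\varepsilon)$ and satisfy $Y_le_l=0$.

On run $l$, take a smooth bump function $\rho$ with integral $1$, bounded by $2/\tau$ and supported in the interior of the run. Set
$$\Delta(t)=\rho(t)\Psi(t)Y_l\Psi(t)^{-1}.$$
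Adding $\Delta$ to the coefficient of the variational equation on both runs multiplies the derivative over the block on the right by $e^{Y_j}e^{Y_i}=R$. Moreover, $\Delta$ is $C^1$, $\|\Delta\|=O(\varepsilon)$ and $\Delta(t)\dot x(t)=0$.

It remains to realize $\Delta$ by a vector field. By (G3), the arc is an embedded $C^2$ curve. Near the support of $\rho$, the parameter $t(y)$ of the point of the arc nearest to $y$ is $C^1$. Put $\pi(y)=y-x(t(y))$, and add to $f_{q_l}$ the field
$$g(y)=\chi\bigl(\|\pi(y)\|^2/\eta^2\bigr)\,\Delta(t(y))\,\pi(y),$$
where $\chi$ is a fixed cutoff equal to $1$ near $0$. On the arc, $g=0$ and $Dg=\Delta$, because $\Delta\dot x=0$. Also $\|g\|_{C^1}\le C'\sup\|\Delta\|+O(\eta)$, with $C'$ depending only on $\chi$.

By (G3), for small $\eta$ the corrections to any one mode have disjoint supports and miss the other arcs of that mode. Their sum has the required properties. ∎

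**Proof of Thm. 5.3.** In view of Thm. 5.2 and Prop. 3.2, it suffices to prove that (b) generically implies (c).

For an open ball $D$ with rational centre and radius, let $\mathcal O_D\subseteq\mathfrak F^1$ consist of the systems for which some $\varphi_u$ has a fixed point in $D$ whose derivative has spectral radius greater than $1$ and no eigenvalue equal to $1$. This set is open, so its boundary is nowhere dense. A generic $F$ therefore satisfies (G1)–(G3) and lies in no $\partial\mathcal O_D$.

Suppose such an $F$ is $\delta$-GUAS but not $\delta$-GUES on $K$. Assumption 4.2 holds by Lem. B.1. If $D\subseteq K$, then $F\notin\mathcal O_D$, since such a fixed point is Lyapunov unstable. We reach a contradiction by showing that $F\in\overline{\mathcal O_D}$ for some $D\subseteq K$.

*Step 1: a trajectory without exponential contraction.* On the compact space $P^{\mathbb N}\times K$, let $\Theta$ delete the first letter of the word and advance the state by one period. The functions $g_k=\log\|\Phi(k\tau,0)\|$ are continuous and subadditive. We have $\max g_k\ge0$ for every $k$, since otherwise $\Sigma_\tau$ would be $\delta$-GUES.

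We use the following theorem [15, 16]. For a continuous subadditive sequence over a continuous map of a compact metric space, there is an ergodic invariant probability $\mu$ such that $g_k/k\to\inf_j\frac1j\max g_j$ almost everywhere. Here this limit is nonnegative.

Let $\mathcal U$ be the set of points whose word begins with a short block. Then $\mu(\mathcal U)>0$. Otherwise almost every word would contain no short block, and (1) would make the limit negative.

Fix a typical point $(w,x)\in\mathcal U$, and let $0=k_0<k_1<\cdots$ be its visit times to $\mathcal U$. The return time is integrable by Kac's lemma. Birkhoff's theorem therefore gives $k_i/i\to1/\mu(\mathcal U)$ and
$$\lim_{Q\to\infty}\ \limsup_{k\to\infty}\ \frac1k\sum_{\substack{k_i\le k\\ k_{i+1}-k_i>Q}}(k_{i+1}-k_i)=0.\tag{7}$$
Choose a short block starting at each of $k_0,k_L,k_{2L},\dots$. These blocks are disjoint. We call them *marked*.

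*Step 2: closing.* For a large prime $k$, let $u$ consist of the first $k$ letters of $w$. It is nonconstant, hence primitive. By $\delta$-GUAS, the nested sets $\varphi_u^j(K)$ shrink to a fixed point of $\varphi_u$. Its periodic trajectory $x'(t)$ and the trajectory $x(t)$ from Step 1 satisfy
$$\|x'(t)-x(t)\|\le\beta(\operatorname{diam}K,t)\qquad(0\le t\le k\tau).\tag{8}$$

Fix a small $\varepsilon>0$, and choose an integer $\nu$ with $\varepsilon(1+\varepsilon)^\nu\ge2$. Put $t_j=k_{j\nu L}\tau$, and let $J$ be the largest index with $t_J\le k\tau$. Cut $[0,k\tau]$ at $t_1,\dots,t_{J-1}$. Each of the $J$ pieces begins with a marked block and contains at least $\nu$ of them. As $k\to\infty$, the ratio $J/k$ tends to a positive limit.

Let $A_j$ and $A_j'$ be the derivatives over piece $j$ along $x$ and $x'$. Then $\sum_j\log\|A_j\|\ge g_k(w,x)\ge-o(k)$. We claim that also
$$\sum_j\log\|A_j'\|\ge-o(k).\tag{9}$$

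Each piece is covered by at most $2\nu L$ return intervals. By (7), pieces longer than $2\nu LQ\tau$ occupy an arbitrarily small fraction of $[0,k\tau]$ when $Q$ and then $k$ are large. On any piece, $|\log\|A_j\||$ and $|\log\|A'_j\||$ are at most a constant times its length. On pieces of length at most $2\nu LQ\tau$, uniform continuity and (8) show that $\log\|A_j'\|-\log\|A_j\|\to0$ as $t_j\to\infty$, uniformly in $k$. Letting $k\to\infty$ and then $Q\to\infty$ proves (9).

*Step 3: creating instability.* Choose unit vectors $a_j,b_j$ with $A_j'a_j=\|A_j'\|b_j$. Put $X_j=\varepsilon a_jb_{j-1}^{\mathsf T}$, with indices modulo $J$. The function
$$s\longmapsto\operatorname{tr}\bigl[A'_{J-1}(\mathrm{Id}+s_{J-1}X_{J-1})\cdots A'_0(\mathrm{Id}+s_0X_0)\bigr]$$
is affine in each $s_j$. Its coefficient of $s_0\cdots s_{J-1}$ is $\prod_j\varepsilon\|A_j'\|$. This coefficient equals the average, over $s\in\{\pm1\}^J$, of the function multiplied by $s_0\cdots s_{J-1}$. So for some choice of signs the trace has modulus at least $\prod_j\varepsilon\|A'_j\|$.

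Apply Lem. C.1 with $R=(1+\varepsilon)(\mathrm{Id}+s_jX_j)$ on the first marked block of piece $j$, and with $R=(1+\varepsilon)\mathrm{Id}$ on the next $\nu-1$. We obtain $F'$ within $3C\varepsilon$ of $F$, with the same periodic trajectory. By (9), its derivative over one period has trace of modulus at least
$$\bigl(\varepsilon(1+\varepsilon)^\nu\bigr)^J\prod_j\|A'_j\|\ \ge\ 2^Je^{-o(k)}.$$
For large $k$ this exceeds $n$, so the spectral radius exceeds $1$. Multiplying one $R$ by a scalar arbitrarily close to $1$, we can also ensure that $1$ is not an eigenvalue.

By (S2), the point $x'(T_1)$ lies in the compact set of points whose $c_0\theta_0$-ball is contained in $K$. Cover this set by finitely many rational balls $D\subseteq K$. After a cyclic rotation of $u$, we see that $F'\in\mathcal O_D$ for one of them. Letting $\varepsilon\to0$ gives $F\in\overline{\mathcal O_D}$ for one of these finitely many balls. Hence $F\in\partial\mathcal O_D$, a contradiction. ∎
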